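# Estimating the Correlation Clustering Cost from Random Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a complete signed graph, and let $G'$ keep each edge of $G$ independently with probability $p$. Recent work studies how well $G'$ can be clustered. We ask what $G'$ reveals about the optimal cost of the hidden graph $G$. For the min-disagreement objective, we answer this up to absolute constants for every $p$ and every cost $t$. The smallest $t'$ for which $\mathrm{OPT}(G)\le t$ can be distinguished from $\mathrm{OPT}(G)\ge t'$ is
$$\Theta\Big(t+\frac1{p^3}+\frac{t}{p\log(2+p^2t)}\Big).$$
In particular, the cost can be estimated within an absolute constant factor from a vanishing fraction of the edges, and the threshold is $p=\Theta(1/\log t)$. Our estimator runs in polynomial time, and the lower bound is information-theoretic. For the min-max objective, a large cost does not help: the answer is $\Theta(t/p^2)$ for all $t\ge\max\{1,4\ln(1/p)\}$.

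## 1 Introduction

In correlation clustering (Bansal, Blum, and Chawla 2004), each edge of a graph is marked positive or negative, and the task is to partition the vertices. A *disagreement* is a positive edge between two clusters or a negative edge within one. The *min-disagreement* objective counts all disagreements, and we write $\mathrm{OPT}(G)$ for its optimum. The *min-max* objective counts the disagreements at the worst vertex, and we write $\mathrm{OPT}_\infty(G)$ for its optimum. Both values measure how far the data is from having a consistent cluster structure, and both can be approximated within constant factors on complete graphs.

Rao K.N., Schlöter, Davies, Ouchene, and Nazari (2026) study graphs $G'\sim\mathcal S_q(G)$, in which every edge of a complete signed graph $G$ has been deleted independently with probability $q$. Their goal is a good clustering of $G'$. Their high-probability results for min-disagreement depend on $\mathrm{OPT}(G)$: one argument applies when this value is small, and another when it is large. An algorithm that receives only $G'$ is not told which case it is in.

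This raises the question of whether $\mathrm{OPT}(G)$ can be read off from $G'$. We cannot expect to recover a good *clustering* of $G$. For instance, if the positive edges form a random perfect matching, then $\mathrm{OPT}(G)=0$, but a deleted matching edge looks like any other deleted edge. We show that the *cost* can nevertheless be estimated, and we determine how well.

### 1.1 Our contribution

Throughout, $p=1-q\in(0,1]$ is known, and algorithms see $G'$ but not $G$.

The obvious estimate is $\mathrm{OPT}(G')$. The proof of Lemma 3 of Rao K.N. et al. (2026) shows that, if $\mathrm{OPT}(G)$ is at least a large multiple of $p^{-3}\log n$, then with high probability
$$\Omega(p^3)\cdot\mathrm{OPT}(G)\le \mathrm{OPT}(G')\le O(p)\cdot \mathrm{OPT}(G).$$
This determines $\mathrm{OPT}(G)$ within a factor $O(1/p^2)$, which to our knowledge is the best previous multiplicative guarantee.

**Definition 1.** For integers $0\le t<t'$, a *$(t,t')$-test* is an algorithm, possibly randomized and of unbounded running time, with the following property. For every complete signed graph $G$, of any size, on input $G'\sim\mathcal S_q(G)$ it answers

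- "small" with probability at least $2/3$ if $\mathrm{OPT}(G)\le t$, and
- "large" with probability at least $2/3$ if $\mathrm{OPT}(G)\ge t'$.

Let $\Gamma(p,t)$ be the least $t'$ for which a test exists. Define $\Gamma_\infty(p,t)$ in the same way for $\mathrm{OPT}_\infty$.

Thus $\Gamma(p,t)/t$ is the best possible approximation ratio at cost $t$.

**Min-disagreement.** Our main result determines $\Gamma$ for all parameters.

**Theorem 1.** *For every $p\in(0,1]$ and every integer $t\ge0$,*
$$\Gamma(p,t)=\Theta\Big(t+\frac1{p^3}+\frac{t}{p\log(2+p^2t)}\Big),$$
*with absolute implied constants. A deterministic polynomial-time test attains the upper bound.*

The theorem has three regimes. Costs well below $1/p^3$ cannot be told apart from zero. At $t=1/p^2$ the best ratio is $\Theta(1/p)$, and it then improves logarithmically with $t$. The ratio becomes an absolute constant at $t=2^{\Theta(1/p)}$.

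The upper bound follows from a family of estimators that trade multiplicative error for additive error.

**Theorem 2.** *Let $s\in[p,1]$ and $\varepsilon\in(0,1)$. Given only $G'\sim\mathcal S_q(G)$, Algorithm 1 computes, with $O(n^3)$ arithmetic operations, a number $\widehat\Phi$ such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\frac{(1-\varepsilon)s}{4}\,\mathrm{OPT}(G)-A\ \le\ \widehat\Phi\ \le\ 3(1+\varepsilon)\,\mathrm{OPT}(G)+A,$$
*where $A=5\cdot10^4\,p^{-2}\,(2/\varepsilon)^{8s/p}\ln(4/\delta)$.*

Take $\delta=1/n$. The choice $s=p$ improves the ratio $O(1/p^2)$ to $O(1/p)$ in the same range $\mathrm{OPT}(G)=\Omega(p^{-3}\log n)$. The choice $s=1$ gives ratio arbitrarily close to $12$, with additive error $O(\log n)$, for *every* fixed $q<1$. We do not claim that $12$ is optimal.

To prove Theorem 2, we replace $\mathrm{OPT}(G)$ by a count of bad triangles weighted by inverse degrees. Degrees below $1/p$ cannot be estimated individually from $G'$. Their aggregate effect can be estimated, however, and doing so is a version of the unseen species problem. We choose the weights so that no single edge has much influence on the estimator. This gives concentration without any assumption on $G$.

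The hard instances for the last term of Theorem 1 are unions of stars. For $t\ge p^{-3}$ they have polynomial size.

**Corollary 1.** *Let $t\ge p^{-3}$ and $n\ge t/p^2$. If tests need only be correct on $n$-vertex graphs, then the best ratio $t'/t$ is still $\Theta\big(1+\frac{1}{p\log(2+t)}\big)$.*

For example, at cost $t=\sqrt n$, constant-factor estimation needs $\Theta(n^2/\log n)$ of the edges.

**Min-max.** For the min-max objective, the ratio does not improve as the cost grows.

**Theorem 3.** *For every $p\in(0,1]$ and every integer $t\ge1$, we have $\Gamma_\infty(p,t)=O(t/p^2)$, by a deterministic polynomial-time test. If moreover $t\ge4\ln(1/p)$, then $\Gamma_\infty(p,t)=\Theta(t/p^2)$.*

This lower bound uses graphs whose number of vertices is very large compared with $t$.

### 1.2 Related work

Previous guarantees for correlation clustering from a subset of the edges typically have an additive error that is polynomial in $n$. With $Q$ queries chosen by the algorithm, one can find a clustering of expected cost $3\,\mathrm{OPT}+O(n^3/Q)$ (Bressan et al. 2019; García-Soriano et al. 2020). At $Q=pn^2$, the additive term is $O(n/p)$. Shihab, Akter, and Sharma (2026) show that $\widetilde O(n/\varepsilon^2)$ uniformly sampled edges preserve the cost of every clustering up to $\varepsilon n^2$.

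Estimating the cost with additive error $\varepsilon n^2$ has been studied with chosen queries (Bonchi, García-Soriano, and Kutzkov 2013), and with random queries and bounded memory (Garg, He, and Papakonstantinou 2026). There is also work on estimating the cost in streams (Assadi, Shah, and Wang 2023; Liu, Villalobos, and Zhang 2026).

Comparing the neighborhoods at the two ends of a positive edge is a well-known idea. It underlies the algorithms of Cohen-Addad et al. (2021) and Assadi and Wang (2022), and the correlation metric of Davies, Moseley, and Newman (2023). Up to constants, our Lemma 2 is implicit in that line of work. We give a short proof using one round of parallel Pivot (Ailon, Charikar, and Newman 2008; Behnezhad et al. 2022).

Our two statistical tools come from species estimation. The coefficients of our estimator are the Poisson-smoothed Good–Toulmin coefficients of Orlitsky, Suresh, and Wu (2016), and Lemma 3 adapts their bias calculation. Our lower bound uses moment matching, as do Raskhodnikova et al. (2009) and Wu and Yang (2019), and we follow the latter in using Chebyshev polynomials. The closest application to graphs that we know is by Klusowski and Wu (2020), who use smoothing to estimate the number of components of a chordal graph from a sample of its vertices. These works measure error against the size of the sample or population. We need an error proportional to $\mathrm{OPT}(G)$, which can be far smaller than the graph.

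### 1.3 Preliminaries

In a signed graph, not necessarily complete, $N^+(v)$ and $N^-(v)$ are the sets of positive and negative neighbors of $v$. We set $d_v=|N^+(v)|$ and $N[v]=N^+(v)\cup\{v\}$. Two distinct edges are *adjacent* if they share an endpoint. An edge of $G$ *survives* if it belongs to $G'$. We write $H-f$ for $H$ with the edge $f$ deleted, so $H-f=H$ if $f$ is absent.

A *bad triangle* consists of two positive edges and one negative edge. Every clustering has a disagreement in every bad triangle.

## 2 Min-disagreement Objective

We first define the estimator and compute its expectation. We then prove that it is concentrated, and finish with the lower bounds.

### 2.1 Bounds in expectation

**Definition 2 (Flags).** Let $H$ be a signed graph. For a positive edge $e=uv$, let $b_e$ be the number of bad triangles containing $e$, and let $m_e=d_u+d_v-2$ be the number of positive edges adjacent to $e$. A *flag* is a pair $(T,e)$, where $T$ is a bad triangle and $e$ is one of its positive edges. The *weight* of this flag is $1/m_e$. For a function $g$ on the positive integers, set
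$$S_g(H)=\sum_{\text{flags }(T,e)}g(m_e),\qquad\qquad \Phi(H)=\sum_{\text{flags }(T,e)}\frac1{m_e}.$$

A bad triangle containing $e$ is determined by its other positive edge, so $b_e\le m_e$.

**Lemma 1.** *In every signed graph:*

1. *For each positive edge $f$, the sum of $1/m_e$ over the positive edges $e$ adjacent to $f$ is at most $2$.*
2. *For each edge $f$, the flags $(T,e)$ with $f\in T$ have total weight at most $3$.*

*Proof.* Let $f=uv$ be positive. Each of the $d_u-1$ other positive edges $e$ at $u$ has $m_e\ge d_u-1$, and likewise at $v$. This proves part 1. The flags with $e=f$ have total weight at most $1$. The other flags whose triangle contains $f$ have distinct edges $e$ adjacent to $f$, so their total weight is at most $2$.

Now let $f=uv$ be negative. The relevant flags have $e=uw$ or $e=vw$ for a common positive neighbor $w$. Since $d_w\ge2$, we have $m_{uw}\ge d_u$ and $m_{vw}\ge d_v$. There are at most $\min\{d_u,d_v\}$ choices of $w$, so the total weight is at most $2$. ∎

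**Lemma 2.** *If $G$ is complete, then $\Phi(G)/3\le\mathrm{OPT}(G)\le4\,\Phi(G)$.*

*Proof.* The triangle of every flag contains a disagreement, so Lemma 1 gives the first inequality.

For a positive edge $e=uv$, let $n_e=|N[u]\cup N[v]|$. Completeness gives $b_e=|N[u]\,\triangle\,N[v]|$. Let $J=\sum_e b_e/n_e$, summed over the positive edges. As $n_e\ge m_e/2$, we have $J\le2\Phi(G)$. We construct a random clustering of expected cost at most $2J$.

Order the vertices uniformly at random, and let $\mathrm{top}(v)$ be the first vertex of $N[v]$. Call $w$ a *leader* if $\mathrm{top}(w)=w$. Each leader $w$ forms the cluster $\{v:\mathrm{top}(v)=w\}$. All remaining vertices are called *stranded* and become singletons. There are three kinds of disagreement.

**Case 1: a negative edge $uv$ in the cluster of a leader $w$.** Then $uvw$ is a bad triangle, and $w$ is first in $N[u]\cup N[v]\cup N[w]$. This has probability at most $\frac12(1/n_{uw}+1/n_{vw})$. Summing over bad triangles gives $J/2$.

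**Case 2: a positive edge $e=uv$ with $\mathrm{top}(u)\ne\mathrm{top}(v)$.** Then the first vertex of $N[u]\cup N[v]$ lies in the symmetric difference, which has probability $b_e/n_e$. The sum is $J$.

**Case 3: a positive edge with both endpoints stranded.** The number of such edges is at most $\frac12\sum_{u\text{ stranded}}d_u$. If $u$ is stranded, then $\mathrm{top}(u)\in N^+(u)$. For $w\in N^+(u)$,
$$\Pr[\mathrm{top}(u)=w\text{ and }w\text{ is not a leader}]=\frac1{|N[u]|}-\frac1{n_{uw}}=\frac{|N[w]\setminus N[u]|}{|N[u]|\cdot n_{uw}}.$$
The expected number of these edges is therefore at most
$$\frac12\sum_u\sum_{w\in N^+(u)}\frac{|N[w]\setminus N[u]|}{n_{uw}}=\frac J2.$$

Adding the three cases proves the lemma. ∎

It remains to estimate $\Phi(G)$. We aim at the damped version
$$\Phi_s=\sum_{\text{flags }(T,e)\text{ of }G}\frac{1-(1-s)^{m_e}}{m_e}.$$
It is nondecreasing in $s$, and $s\,\Phi(G)\le\Phi_s\le\Phi(G)$. By Lemma 2,
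$$\frac s4\,\mathrm{OPT}(G)\le\Phi_s\le3\,\mathrm{OPT}(G).\tag{1}$$

> **Algorithm 1: Estimating the cost of $G$**
>
> **Input:** $G'$, survival probability $p$, parameters $s\in[p,1]$ and $\varepsilon\in(0,1)$.
>
> **Step 1: Choose weights.** Set $\xi=\varepsilon/2$, $\sigma=s/p-1$, and $\rho=2\ln(1/\xi)$. Let $Z\sim\mathrm{Poisson}(\rho)$. Define $h(0)=1$ and, for integers $y\ge1$,
> $$h(y)=(-\sigma)^y\Pr[Z\ge y],\qquad g(y)=\frac{1-h(y)}{y}.$$
> **Step 2: Count flags.** Compute $b_e$ and $m_e$ in $G'$ for each positive edge $e$ of $G'$.
>
> **Return** $\widehat\Phi=S_g(G')/p^2$.

For $s=p$, the output is simply $\Phi(G')/p^2$. For larger $s$, the alternating correction $h$ imitates sampling at rate $s$.

**Lemma 3.** *Let $m\ge1$ and $X\sim\mathrm{Bin}(m,p)$. Then*
$$\big|\mathbb E[h(X)]-(1-s)^m\big|\le\xi\,\big(1-(1-s)^m\big).$$

*Proof.* If $s=p$, the left side is zero. Otherwise, let $a=(s-p)/q\in(0,1]$, so that $q(1-a)=1-s$. Then
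$$\mathbb E[h(X)]=q^m\,\mathbb E\Big[\sum_{y\le Z}\binom my(-a)^y\Big].$$
For $0\le z<m$, Taylor's theorem with integral remainder gives
$$(1-a)^m-\sum_{y\le z}\binom my(-a)^y=-m\int_0^a\binom{m-1}{z}(x-a)^z(1-x)^{m-1-z}\,dx.$$
For $z\ge m$, the left side is zero. Averaging over $z=Z$, the remainder becomes
$$-m\,e^{-\rho}\int_0^a(1-x)^{m-1}\,\mathcal L_{m-1}\Big(\rho\,\frac{a-x}{1-x}\Big)\,dx,$$
where $\mathcal L_k(y)=\sum_{z=0}^k\binom kz(-y)^z/z!$ is the Laguerre polynomial.

We use the classical bound $|\mathcal L_k(y)|\le e^{y/2}$ for $y\ge0$ (Szegő 1975, Section 7.21). Here the argument lies in $[0,\rho]$. The averaged remainder thus has absolute value at most $e^{-\rho/2}(1-(1-a)^m)$. Multiplying by $q^m$ bounds the error by $\xi\,(q^m-(1-s)^m)$. ∎

**Lemma 4.** *We have $\mathbb E[\Phi(G')]=p^2\Phi_p$ and $|\mathbb E[\widehat\Phi]-\Phi_s|\le\xi\,\Phi_s$.*

*Proof.* Every flag of $G'$ is a flag of $G$. Fix a flag $(T,e)$ of $G$, and let $m=m_e$ in $G$. The triangle $T$ survives with probability $p^3$. Given this, $e$ has $1+\mathrm{Bin}(m-1,p)$ adjacent positive edges in $G'$. The expected contribution of the flag to $S_g(G')$ is therefore
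$$p^3\sum_{y=1}^m\binom{m-1}{y-1}p^{y-1}q^{m-y}\,\frac{1-h(y)}{y}=\frac{p^2}{m}\Big(1-\mathbb E\big[h(\mathrm{Bin}(m,p))\big]\Big),$$
using $\binom{m-1}{y-1}/y=\binom my/m$ and $h(0)=1$. Summing over flags and applying Lemma 3 gives the second claim. The case $s=p$ of the same identity gives the first. ∎

### 2.2 Upper bounds with high probability

Call a function $g$ *$\Lambda$-regular* if, for all integers $y\ge1$,
$$|g(y)|\le\frac\Lambda y\qquad\text{and}\qquad|g(y+1)-g(y)|\le\frac{\Lambda}{y(y+1)}.$$
The function $1/y$ is $1$-regular. The function $g$ of Algorithm 1 is $\Lambda$-regular with
$$\Lambda=3\,\xi^{-4\sigma}.\tag{2}$$
To see this, note that for $y\ge1$,
$$(y+1)|h(y)|\le(2\sigma)^y\Pr[Z\ge y]\le\mathbb E\big[(1+2\sigma)^Z\big]=e^{2\sigma\rho}=\xi^{-4\sigma}.$$
Both conditions now follow from the identities $y\,g(y)=1-h(y)$ and
$$y(y+1)\big(g(y)-g(y+1)\big)=1-(y+1)h(y)+y\,h(y+1).$$

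The next lemma controls the effect of deleting one edge, whatever the degrees of the graph.

**Lemma 5.** *Let $g$ be $\Lambda$-regular, let $H$ be a signed graph, and set $\Delta_f=S_g(H)-S_g(H-f)$. Then $|\Delta_f|\le5\Lambda$ for every edge $f$, and $\sum_f|\Delta_f|\le4\Lambda\,\Phi(H)$.*

*Proof.* Deleting $f$ creates no flags. It can affect a flag $(T,e)$ in two ways.

- If $f\in T$, the flag is *destroyed*, and its term changes by at most $\Lambda/m_e$.
- If $f\notin T$ is positive and adjacent to $e$, the flag is *reweighted*. Then $m_e\ge2$, and its term changes by at most $\Lambda/(m_e(m_e-1))$.

A given flag is destroyed by three edges and reweighted by $m_e-1$ edges. It contributes at most $4\Lambda/m_e$ to $\sum_f|\Delta_f|$, which proves the second claim.

Now fix $f$. By part 2 of Lemma 1, the destroyed flags contribute at most $3\Lambda$. If $f$ is positive, then each positive edge $e$ adjacent to $f$ has at most $m_e-1$ reweighted flags, which together contribute at most $\Lambda/m_e$. By part 1 of Lemma 1, these contributions sum to at most $2\Lambda$. ∎

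The following is a standard consequence of the entropy method. We include the proof because our functions are not monotone.

**Lemma 6.** *Let $W$ be a nonnegative function on the subgraphs of $G$, and let $c>0$. Suppose that every subgraph $H$ satisfies*
$$\max_f|W(H)-W(H-f)|\le c\qquad\text{and}\qquad\sum_f\big(W(H)-W(H-f)\big)^2\le c\,W(H).$$
*Then $W=W(G')$ satisfies, for all $\eta\in(0,1]$ and $a>0$,*
$$\Pr\big[|W-\mathbb EW|\ge\eta\,\mathbb EW+a\big]\le2e^{-\eta a/(2c)}.$$

*Proof.* The variable $W_f=W(G'-f)$ does not depend on whether $f$ survives. For any such variables, the modified logarithmic Sobolev inequality (Boucheron, Lugosi, and Massart 2013, Theorem 6.6) states that for all real $\lambda$,
$$\lambda\,\mathbb E[We^{\lambda W}]-\mathbb E[e^{\lambda W}]\ln\mathbb E[e^{\lambda W}]\le\sum_f\mathbb E\big[e^{\lambda W}\varphi\big(-\lambda(W-W_f)\big)\big],$$
where $\varphi(x)=e^x-x-1$.

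Let $\kappa(\lambda)=\ln\mathbb E[e^{\lambda W}]$. Since $\varphi(x)\le x^2$ for $|x|\le1$, we obtain $\lambda\kappa'-\kappa\le c\lambda^2\kappa'$ for $|\lambda|<1/c$. Hence $\kappa(\lambda)/\lambda-c\,\kappa(\lambda)$, which tends to $\mathbb EW$ at $0$, is nonincreasing on this interval. For both signs of $\lambda$, this gives
$$\kappa(\lambda)\le\frac{\lambda\,\mathbb EW}{1-c\lambda}.$$
At $\lambda=\pm\eta/(2c)$, the right side is at most $\lambda(1\pm\eta)\,\mathbb EW$. Markov's inequality for $e^{\lambda W}$ now gives the two tails. ∎

*Proof of Theorem 2.* Let $g$ be as in Algorithm 1, and let $\Lambda$ be as in (2). Set
$$Y=S_g(G'),\qquad U=\Phi(G'),\qquad W=Y/\Lambda+2U.$$

**Step 1: Concentration of $U$ and $W$.** We have $U\le W\le3U$. Moreover, $W=S_{\tilde g}(G')$ for the $3$-regular function $\tilde g(y)=g(y)/\Lambda+2/y$. By Lemma 5, deleting an edge changes $W$ by at most $15$, and the squares of these changes sum to at most $180U\le180W$. The corresponding bounds for $U$ are $5$ and $20U$. So Lemma 6 applies to both with $c=180$.

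Take $\eta=\xi/(5\Lambda)$ and $a=(360/\eta)\ln(4/\delta)$. With probability at least $1-\delta$,
$$|W-\mathbb EW|\le3\eta\,\mathbb EU+a\qquad\text{and}\qquad|U-\mathbb EU|\le\eta\,\mathbb EU+a.$$

**Step 2: Concentration of $Y$.** On this event, $Y=\Lambda(W-2U)$ satisfies
$$|Y-\mathbb EY|\le\Lambda(5\eta\,\mathbb EU+3a)=\xi\,\mathbb EU+48600\,\xi^{-8\sigma-1}\ln(4/\delta)\le\xi\,\mathbb EU+p^2A.$$

**Step 3: Combining the bounds.** By Lemma 4, $\mathbb EU=p^2\Phi_p\le p^2\Phi_s$ and $|\mathbb E\widehat\Phi-\Phi_s|\le\xi\Phi_s$. Hence $|\widehat\Phi-\Phi_s|\le\varepsilon\Phi_s+A$, and (1) gives the claimed inequalities. The running time is dominated by listing the triangles of $G'$. ∎

*Proof of the upper bound in Theorem 1.* Apply Theorem 2 with $\varepsilon=1/2$, $\delta=1/3$, and
$$s=\min\Big\{1,\ p\cdot\max\big\{1,\tfrac1{16}\log_2(2+p^2t)\big\}\Big\}.$$
Then $A=O(p^{-2}\,2^{16s/p})=O(t+p^{-2})$. Answer "small" exactly when $\widehat\Phi\le5t+A$. With probability at least $2/3$, this is correct if $\mathrm{OPT}(G)\le t$ or if $\mathrm{OPT}(G)>8(5t+2A)/s$. Therefore
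$$\Gamma(p,t)=O\Big((t+p^{-2})\Big(1+\frac1{p\log(2+p^2t)}\Big)\Big)=O\Big(t+\frac1{p^3}+\frac t{p\log(2+p^2t)}\Big).\qquad∎$$

### 2.3 Lower bounds

We use the following criterion. Suppose that $G_0$ and $G_1$ are random complete signed graphs on the same vertices, and that
$$\Pr[\mathrm{OPT}(G_0)>t]\le\tfrac1{15},\qquad\Pr[\mathrm{OPT}(G_1)<t']\le\tfrac1{15},\qquad d_{\mathrm{TV}}(G_0',G_1')<\tfrac15.\tag{3}$$
Then there is no $(t,t')$-test, since it would answer "large" with probability at most $2/5$ on $G_0'$ and at least $3/5$ on $G_1'$. The same holds for $\mathrm{OPT}_\infty$.

Our instances consist of disjoint *blocks*, each a complete signed graph on a copy of $[k]$, with all edges between blocks negative. Then $\mathrm{OPT}$ is the sum of the blocks' optima, and $\mathrm{OPT}_\infty$ is their maximum. The surviving edges between blocks are independent of the blocks, so we ignore them.

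For a distribution $\mu$ on blocks, let $\mu'$ be the law of the *observation* $F'\sim\mathcal S_q(F)$ with $F\sim\mu$. Given a nonempty family $\mathcal F$ of blocks, call an observation *visible* if it is not a subgraph of any member of $\mathcal F$. For a signed measure $\nu$ on observations, let $\|\nu\|=\sum_x|\nu(x)|$, and let $\|\nu\|_{\mathcal F}$ be the same sum restricted to visible $x$.

The next lemma shows that padding hides all observations that are not visible.

**Lemma 7.** *Let $p<1$, let $\mu_0,\mu_1$ be distributions on blocks, and let $B\ge1$ be an integer. For $i\in\{0,1\}$, let $G_i$ consist of $B^*$ independently drawn blocks. Of these, $B$ special blocks at uniformly random positions are drawn from $\mu_i$, and the rest are uniform in $\mathcal F$. Then, as $B^*\to\infty$,*
$$d_{\mathrm{TV}}(G_0',G_1')\le B\,\|\mu_0'-\mu_1'\|_{\mathcal F}+o(1).$$

*Proof.* Let $Q$ be the law of the observation of a uniform member of $\mathcal F$. It gives positive probability to every observation that is not visible. Go through the special blocks one at a time, and replace the observation by a fresh sample from $Q$ whenever it is not visible.

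We claim that each step changes the law of the whole observation by $o(1)$. Condition on the positions and current contents of the other special blocks, and on the present one showing an observation $x$ that is not visible. There remain $r=B^*-B+1$ positions. After the step, they hold independent samples from $Q$. Before the step, a uniformly random one of them holds $x$ instead.

The likelihood ratio of "before" to "after" is the number of these positions holding $x$, divided by $r\,Q(x)$. Under the law "after", it has mean $1$ and variance at most $1/(r\,Q(x))$. There are finitely many $x$, so the claim follows.

After all steps, each special block has the law that agrees with $\mu_i'$ on visible observations and spreads its remaining mass according to $Q$. These two laws have total variation distance at most $\|\mu_0'-\mu_1'\|_{\mathcal F}$. Summing over the $B$ special blocks proves the lemma. ∎

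For the rest of this section, $\mathcal F$ is the family of blocks with $\mathrm{OPT}=0$. We next construct a cheap and an expensive distribution that look almost the same. The cheap one imitates many small stars with a few large stars.

**Lemma 8.** *Let $L\ge1$ be an integer such that $K:=1/(100pL)\ge2$. There are distributions $\mu_0,\mu_1$ on blocks with $k\le L/(10p)$ vertices such that:*

1. *$\mathbb E_{\mu_0}[\mathrm{OPT}]\le2/(3K)$ and $\Pr_{\mu_1}[\mathrm{OPT}\ge1]\ge1/17$.*
2. *$\|\mu_0'-\mu_1'\|\le p^2\,3^{-L}$ and $\|\mu_0'-\mu_1'\|_{\mathcal F}\le p^3\,3^{-L}$.*

*Proof.* Let $M=K(1+4L^2)$, so that $10\le M\le L/(20p)$.

**Step 1: Interpolation weights.** Let $\alpha(x)=(M+K-2x)/(M-K)$. Define $K=x_0<x_1<\dots<x_L=M$ by $\alpha(x_j)=\cos(j\pi/L)$, and let
$$\ell_j=\prod_{i\ne j}\frac{1-x_i}{x_j-x_i}.$$
By Lagrange interpolation, every polynomial $P$ of degree at most $L$ satisfies
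$$P(1)=\sum_j\ell_jP(x_j).\tag{4}$$
Since $1<x_0$, the sign of $\ell_j$ is $(-1)^j$. The Chebyshev polynomial $T_L$ satisfies $T_L(\alpha(x_j))=(-1)^j$. Also $1\le\alpha(1)\le1+1/(2L^2)\le\cosh(1/L)$. Applying (4) to $T_L\circ\alpha$ gives
$$\sum_j|\ell_j|=T_L(\alpha(1))\le\cosh1\le2.$$
In particular, $\beta:=1-\sum_j\ell_j/x_j$ lies in $[0,2]$.

**Step 2: The distributions.** A block has one center and $D=\lceil M\rceil$ leaves, so $k=D+1\le L/(10p)$. Edges between leaves are always negative. The $D$ edges at the center are called *spokes*. In $\mathrm{Star}(\lambda)$, each spoke is positive independently with probability $\lambda/D$. In $\mathrm{Edge}$, exactly one uniformly random spoke is positive.

- $\mu_1$ uses $\mathrm{Star}(1)$ with probability $1/3$, and $\mathrm{Star}(x_j)$ with probability $|\ell_j|/(3x_j^2)$ for each odd $j$.
- $\mu_0$ uses $\mathrm{Edge}$ with probability $\beta/3$, and $\mathrm{Star}(x_j)$ with probability $|\ell_j|/(3x_j^2)$ for each even $j$.

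In both cases, these probabilities sum to at most $5/6$. The remaining probability goes to $\mathrm{Star}(0)$.

**Step 3: Costs.** A block with $d\ge1$ positive spokes has $\mathrm{OPT}=d-1$. Indeed, clustering the center with $i$ of its positive neighbors costs at least $d-i+\binom i2\ge d-1$, and the value $d-1$ is attained with $i=1$. Thus $\mathrm{Edge}$ has cost zero, and $\mathrm{Star}(\lambda)$ has expected cost at most $\lambda$. It follows that
$$\mathbb E_{\mu_0}[\mathrm{OPT}]\le\sum_j\frac{|\ell_j|}{3x_j}\le\frac2{3K}.$$
In $\mathrm{Star}(1)$, exactly two spokes are positive with probability $\frac12(1-1/D)^{D-1}\ge1/(2e)$. Hence $\Pr_{\mu_1}[\mathrm{OPT}\ge1]\ge1/(6e)\ge1/17$.

**Step 4: Expanding the observation law.** Let $\pi_+$ and $\pi_-$ be the laws of the observation of one positive edge and of one negative edge. Then $\|\pi_+-\pi_-\|=2p$. For a set $S$ of spokes, let $\nu_S$ be the product of $\pi_+-\pi_-$ on the edges in $S$ and $\pi_-$ on all other edges of the block. Set
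$$R_i=D^{-i}\sum_{|S|=i}\nu_S.$$
Under $\mathrm{Star}(\lambda)$, each spoke is observed with law $\pi_-+(\lambda/D)(\pi_+-\pi_-)$. Therefore
$$\mathrm{Star}(\lambda)'=\sum_{i=0}^D\lambda^iR_i,\qquad\qquad\mathrm{Edge}'=R_0+R_1.$$

On the support of $\nu_S$, only spokes in $S$ can be positive. Suppose that no edge between two leaves of $S$ survives. Then clustering the center with its observed positive neighbors, and leaving the rest as singletons, has no disagreement. Such an observation is not visible. A union bound over the $\binom i2$ edges between these leaves gives
$$\|R_i\|\le\frac{(2p)^i}{i!},\qquad\qquad\|R_i\|_{\mathcal F}\le p\binom i2\frac{(2p)^i}{i!}.$$

**Step 5: Cancellation.** The coefficient of $R_0$ in $\mu_1'-\mu_0'$ vanishes because both are probability mixtures. The coefficient of $R_1$ vanishes by the choice of $\beta$. For $i\ge2$, the coefficient of $R_i$ is
$$\frac13\Big(1-\sum_j\ell_j\,x_j^{i-2}\Big).$$
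It vanishes for $i\le L+2$ by (4), and its absolute value is always at most $M^{i-2}$.

Since $2pM\le L/10$, we have $(2pM)^r/r!\le(e/10)^r\le3^{-r}$ for $r>L$. Thus
$$\sum_{i>L+2}M^{i-2}\binom i2\frac{(2p)^i}{i!}=2p^2\sum_{r>L}\frac{(2pM)^r}{r!}\le p^2\,3^{-L}.$$
Together with Step 4, this proves both bounds in part 2. ∎

*Proof of the lower bound in Theorem 1.* By definition, $\Gamma(p,t)\ge t+1$. We treat the other two terms separately.

**The term $1/p^3$.** Let $B=\lfloor1/(10p^3)\rfloor$. We may assume that $B>t$, since otherwise $\Gamma(p,t)\ge B+1$ already. Apply Lemma 7 with $k=3$, where $\mu_0$ is the all-negative triangle and $\mu_1$ is a fixed bad triangle. Then $\mathrm{OPT}(G_0)=0$ and $\mathrm{OPT}(G_1)=B$. The bad triangle is visible only if all its edges survive, so $\|\mu_0'-\mu_1'\|_{\mathcal F}=p^3$. By (3), $\Gamma(p,t)\ge B+1>1/(10p^3)$.

**The logarithmic term.** Let
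$$L=\lceil\log_3(2+p^2t)\rceil,\qquad K=\frac1{100pL},\qquad B=\Big\lfloor\frac{Kt}{10}\Big\rfloor.$$
We must show that $\Gamma(p,t)=\Omega(Kt)$. This follows from $\Gamma(p,t)\ge t+1$ if $K<2$ or if $B$ is below an absolute constant. Otherwise, apply Lemma 7 to the distributions of Lemma 8. We check the conditions in (3).

- We have $\mathbb E[\mathrm{OPT}(G_0)]\le2B/(3K)\le t/15$, so Markov's inequality gives the first condition.
- The value $\mathrm{OPT}(G_1)$ stochastically dominates $\mathrm{Bin}(B,1/17)$. As $B$ is large, it is at least $B/20$ with probability at least $14/15$.
- We have $d_{\mathrm{TV}}(G_0',G_1')\le Bp^3\,3^{-L}+o(1)\le10^{-3}+o(1)$.

Hence $\Gamma(p,t)>B/20=\Omega(Kt)$. ∎

*Proof of Corollary 1.* If $t\ge p^{-3}$, then $p^2t\ge t^{1/3}$, and Theorem 1 gives the upper bound.

For the lower bound, repeat the argument for the logarithmic term with $L=\lceil\log_3(2+pt)\rceil$, using only the $B$ special blocks. The first bound in part 2 of Lemma 8 gives
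$$d_{\mathrm{TV}}(G_0',G_1')\le Bp^2\,3^{-L}\le10^{-3}.$$
These graphs have at most $BL/(10p)\le t/p^2$ vertices. We reach exactly $n$ vertices by adding vertices with only negative edges. The ratio is therefore $\Omega(1+K)=\Omega\big(1+\frac1{p\log(2+t)}\big)$. ∎

## 3 Min-max Objective

In this section we prove Theorem 3. Our test looks for a local obstruction to a small min-max cost. It builds on the observation of Heidrich, Irmai, and Andres (2024) that neighborhoods can force two vertices together or apart. Rao K.N. et al. (2026) state this observation for incomplete graphs.

**Definition 3 (Witnesses).** Let $k\ge1$ be an integer. Distinct vertices $u,v$ of a signed graph are *$k$-tied* if $|N^+(u)\cap N^+(v)|\ge k$. The vertex $v$ *$k$-repels* $u$ if $|N^+(v)\cap N^-(u)|\ge k$. A *$k$-witness* is either

- (a) a $k$-tied pair in which one vertex $k$-repels the other, or
- (b) a vertex that $k$-repels at least $k$ of its positive neighbors.

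**Lemma 9.** *If a signed graph $H$ has a $(2t+1)$-witness, then $\mathrm{OPT}_\infty(H)>t$. If a complete signed graph $G$ has no $k$-witness, then $\mathrm{OPT}_\infty(G)\le5k$.*

*Proof.* Consider a clustering of $H$ with min-max cost at most $t$. If $u$ and $v$ are separated, then each common positive neighbor causes a disagreement at $u$ or at $v$. If they are together, then so does each vertex of $N^+(v)\cap N^-(u)$. Thus $(2t+1)$-tied vertices are together, and a vertex is separated from every vertex that it $(2t+1)$-repels. This rules out both kinds of witness.

Now let $G$ be complete with no $k$-witness.

**Step 1: Building a clustering.** Call $u$ and $v$ *close* if $|N[u]\cap N[v]|\ge k+2$. Distinct close vertices are $k$-tied, so neither $k$-repels the other. Hence
$$|N[u]\setminus N[v]|\le k\qquad\text{whenever $u$ and $v$ are close.}\tag{5}$$
Call $v$ *big* if $|N[v]|\ge4k+2$. For big $v$, let $C_v$ be the set of vertices close to $v$, which includes $v$.

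Suppose that $v,v'$ are big, $u\in C_v\cap C_{v'}$, and $x\in C_v$. Applying (5) along $v',u,v,x$ gives $|N[v']\setminus N[x]|\le3k$, so $x\in C_{v'}$. By symmetry, any two of the sets $C_v$ are equal or disjoint. Take these sets as clusters, and make all other vertices singletons. The singletons are not big, so each has cost at most $4k$.

**Step 2: Bounding the cost in $C_v$.** Each $u\in N[v]\setminus C_v$ is a positive neighbor of $v$ with $|N[v]\setminus N[u]|\ge3k+1$, so $v$ $k$-repels it. Hence $|N[v]\setminus C_v|<k$, and the set $I=N[v]\cap C_v$ has at least $3k$ vertices.

Let $X=C_v\setminus N[v]$. By (5), each vertex of $X$ has at least $|I|-k$ positive neighbors in $I$, and each vertex of $I$ has at most $k$ positive neighbors in $X$. Therefore $|X|\le k|I|/(|I|-k)\le2k$. The cost of any $u\in C_v$ is now
$$|N[u]\,\triangle\,C_v|\le|N[u]\,\triangle\,N[v]|+|N[v]\,\triangle\,C_v|\le2k+3k.\qquad∎$$

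*Proof of Theorem 3.*

**Step 1: Upper bound.** Answer "large" exactly when $G'$ has a $(2t+1)$-witness, which can be checked in polynomial time. Since $\mathrm{OPT}_\infty(G')\le\mathrm{OPT}_\infty(G)$, Lemma 9 shows that the answer is always correct when $\mathrm{OPT}_\infty(G)\le t$.

Let $k=\lceil24t/p^2\rceil$, and suppose that $\mathrm{OPT}_\infty(G)>5k$. Then $G$ has a $k$-witness. Set $\gamma=e^{-p^2k/8}\le e^{-3}$. By a Chernoff bound, $\mathrm{Bin}(k,p^2)$ is less than $2t+1$ with probability at most $\gamma$. So a given $k$-tie or $k$-repulsion between $u$ and $v$ *persists* in $G'$ with parameter $2t+1$, except with probability $\gamma$. This event is independent of whether $uv$ survives.

A witness of type (a) therefore yields a $(2t+1)$-witness in $G'$ with probability at least $1-2\gamma$.

For a witness $v$ of type (b), fix $k$ positive neighbors $u$ that it repels. At least $pk/2$ of the edges $vu$ survive, except with probability $\gamma$. The expected number of $u$ for which $vu$ survives but the repulsion does not persist is at most $pk\gamma$. By Markov's inequality, this number is at most $pk/4$, except with probability $4\gamma$. If neither exception occurs, then at least $pk/4\ge2t+1$ repelled positive neighbors remain in $G'$.

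As $5\gamma<1/3$, we conclude that $\Gamma_\infty(p,t)\le5k+1=O(t/p^2)$.

**Step 2: Lower bound.** For $p\ge1/8$, the claim follows from $\Gamma_\infty(p,t)>t$. Otherwise, let $D=\lfloor t/(8p^2)\rfloor\ge8t$. Let $F$ be the block with a center, $D$ positive spokes, and negative edges between the leaves. If the center is clustered with $j\ge1$ leaves, then it has cost $D-j$, and each of those leaves has cost $j-1$. If it is alone, it has cost $D$. Hence $\mathrm{OPT}_\infty(F)\ge(D-1)/2$.

Let $\mathcal F$ be the family of blocks on $D+1$ vertices with $\mathrm{OPT}_\infty\le t$. An observation $F'$ with $\mathrm{OPT}_\infty(F')\le t$ is not visible, because its missing edges can be signed to agree with an optimal clustering.

In $F'\sim\mathcal S_q(F)$, cluster the center with the leaves whose spokes survive, and leave the rest as singletons. Only leaves in the center's cluster have disagreements. The cost of a leaf $u$ is at most the number of other leaves $w$ for which both $uw$ and the spoke of $w$ survive. This number has distribution $\mathrm{Bin}(D-1,p^2)$. A union bound gives
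$$\Pr[F'\text{ is visible}]\le D\Big(\frac{eDp^2}{t}\Big)^t\le De^{-t}\le\frac{t\,e^{-t/2}}{8}\le\frac18,$$
where we used $e/8\le1/e$ and $e^{-t/2}\le p^2$.

Apply Lemma 7 with $B=1$, with $\mu_1$ concentrated on $F$, and with $\mu_0$ concentrated on the all-negative block. Then $\mathrm{OPT}_\infty(G_0)\le t$ and $\mathrm{OPT}_\infty(G_1)\ge(D-1)/2$, while $d_{\mathrm{TV}}(G_0',G_1')\le1/8+o(1)$. By (3),
$$\Gamma_\infty(p,t)>\frac{D-1}{2}=\Omega(t/p^2).\qquad∎$$
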